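# The Limits of Or-Branching Elimination for Description Logics

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which knowledge bases of the description logic $\mathcal{SHOIQ}^+$ can be preprocessed so that reasoning needs no nondeterminism, or only one initial choice. The preprocessing may introduce new symbols, but it must preserve satisfiability when Horn axioms and data are added later. We show that a knowledge base can be replaced in this sense by finitely many Horn alternatives if and only if its models are closed under periodic powers. This condition is decidable, and a replacement with the least number of alternatives is computable. For normalized knowledge bases we obtain a dichotomy. Either or-branching is bounded and data complexity is polynomial under every Horn extension, or some Horn extension forces exponentially many open branches whatever the preprocessing. If all models have at least three elements, the second case also gives NP-hardness. We further show that eliminating or-branching can require nonelementarily many existential clauses, already in $\mathcal{SHIQ}^+$. Finally, we give counterexamples to the published completeness and termination lemmas for the hypertableau calculus; our proofs do not use these lemmas.

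## 1. Introduction

Description logics (DLs) supply the semantics of the ontology language OWL, and most reasoners for expressive DLs work by trying to build a model. Their cost has two main sources. *Or-branching* comes from guessing which disjunct is true, and *and-branching* from creating witnesses for existential restrictions.

Much or-branching is caused by the way axioms are written. *Absorption* (Horrocks & Tobies, 2000; Hudek & Weddell, 2006) removes some of it by rewriting. The hypertableau calculus of Motik, Shearer, and Horrocks (2009) goes further: it never guesses on a syntactically Horn knowledge base. Its authors point out that absorption comes with no guarantee of achieving the least possible nondeterminism, and they describe a tension between the two kinds of branching. Their own guarantee is syntactic, so it leaves a basic question open: which or-branching can be removed by *some* preprocessing, and at what cost?

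In this paper, we answer this question for $\mathcal{SHOIQ}^+$, the full logic of that calculus, and for preprocessing that remains correct when Horn axioms and data are added afterwards. We call the output a *replacement*. It is a finite list of Horn knowledge bases, the *alternatives*, among which a reasoner chooses once. We prove three results.

- A knowledge base has a replacement if and only if its models are closed under periodic powers. This is decidable, and a replacement with the least number of alternatives is computable (Theorem 1). Whenever any first-order Horn theory can stand in for the knowledge base, one alternative suffices.

- For normalized knowledge bases, the unavoidable or-branching is either bounded by a constant or exponential in the size of the data. If all models have at least three elements, the same criterion separates polynomial data complexity under all Horn extensions from NP-hardness under some Horn extension (Theorem 2).

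- There are $\mathcal{SHIQ}^+$ knowledge bases whose or-branching can be removed entirely, but only with nonelementarily many existential clauses. The least number of alternatives can be nonelementary as well (Theorem 3).

Decidability is perhaps surprising. If a Horn rewriting only has to be correct when data is added, its existence is undecidable already for $\mathcal{ALCF}$, unless P = NP (Kaminski & Cuenca Grau, 2015). Admitting Horn axioms next to the data makes the problem decidable even with nominals, inverse roles, and number restrictions together.

## 2. Preliminaries

We use $\mathcal{SHOIQ}^+$ as defined by Motik et al. (2009). A *role* is an atomic role or its inverse. An RBox contains role inclusions and axioms stating that roles are transitive, disjoint, reflexive, irreflexive, symmetric, or asymmetric. A role is *simple* if it has no transitive subrole.

We build concepts from $\top$, atomic concepts, nominals $\{a\}$, and $\exists S.\mathsf{Self}$ using $\neg$, $\sqcap$, and ${\geq}n\,R.C$ with $n\geq1$. The other constructors are the usual abbreviations. Roles must be simple in ${\geq}n\,R.C$ with $n\geq2$, in $\mathsf{Self}$ concepts, and in disjointness, irreflexivity, and asymmetry axioms. We consider only unions of knowledge bases that respect this restriction. $\mathcal{SHIQ}^+$ is the fragment without nominals.

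The semantics is standard, without the unique name assumption. We call $y$ an *$R$-neighbor* of $x$ in $I$ if $\langle x,y\rangle\in R^I$. An *expansion* of $I$ interprets additional symbols over the same domain. Satisfiability is decidable in elementary time (Kazakov, 2008). Using nominals, each knowledge base $\mathcal K$ can be written as its RBox $\mathcal R$ together with one axiom $\top\sqsubseteq C_{\mathcal K}$.

A *literal concept* is $\top$, $\bot$, $A$, or $\neg A$, for $A$ atomic. A knowledge base is *normalized* if its concept assertions use literal concepts and each concept inclusion has the form $\top\sqsubseteq C_1\sqcup\dots\sqcup C_m$. Here each $C_i$ is $B$, $\{a\}$, $\exists S.\mathsf{Self}$, $\neg\exists S.\mathsf{Self}$, $\forall R.B$, ${\geq}n\,R.B$, or ${\leq}n\,R.B$, for $B$ a literal concept. This is the normal form of Motik et al., except that we allow transitivity axioms.

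**Definition 1** (Horn Knowledge Base). *An* ABox *is a finite set of assertions $A(a)$, $R(a,b)$, $a\approx b$, and $a\not\approx b$, with $A$ atomic. A* Horn knowledge base *consists of an RBox, an ABox, and finitely many clauses of the following forms, where all concepts are atomic, $n\geq0$, and $S$ and $S'$ are simple.*

| | |
|---|---|
| (H1) | $A_1(x)\wedge\dots\wedge A_n(x)\to B(x)$ or $A_1(x)\wedge\dots\wedge A_n(x)\to\bot$ |
| (H2) | $A(x)\wedge R(x,y)\to B(y)$ |
| (H3) | $A(x)\to\exists R.B(x)$ |
| (H4) | $A(x)\wedge S(x,y_1)\wedge B(y_1)\wedge S(x,y_2)\wedge B(y_2)\to y_1\approx y_2$ |
| (H5) | $A(x)\to x\approx a$ |
| (H6) | $A(x)\to S(x,x)$ or $S(x,x)\to A(x)$ |
| (H7) | $S(x,y)\wedge S'(x,y)\to A(x)$ |

Apart from (H7), this is the usual Horn fragment of the logic. All seven forms correspond to HT-clauses of Motik et al. with at most one consequent atom. We call (H3) clauses *existential*. We freely use axioms, such as $\neg A(a)$, that reduce to these forms by introducing fresh atomic concepts.

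A *first-order Horn theory* is a set of prenex sentences, with arbitrary quantifier prefixes, whose matrices are conjunctions of Horn clauses. Every Horn knowledge base is equivalent to such a theory.

## 3. Motivation and Overview

Section 3.1 shows why a syntactic criterion is not enough. Section 3.2 states the problem precisely, and Section 3.3 discusses related work.

### 3.1 Unnecessary Or-Branching

Consider the following axiom and the clause obtained from it:

$$\exists R.\top\sqcap\forall R.A\sqsubseteq B\qquad\leadsto\qquad R(x,y)\to\exists R.\neg A(x)\vee B(x).\tag{1}$$

The clause causes a guess at every individual with an $R$-neighbor. The guess can be avoided by using a fresh role $W\sqsubseteq R$:

$$R(x,y)\to\exists W.\top(x),\qquad W(x,y)\wedge A(y)\to B(x).\tag{2}$$

These clauses imply (1). Conversely, in a model of (1) we can let $W$ select a neighbor outside $A$ whenever there is one. Thus one additional witness removes the or-branching.

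The assertion $(A\sqcup B)(a)$ is different: it needs a choice, but only one. The axiom $\top\sqsubseteq A\sqcup B$ needs a choice for each individual. Our goal is to tell these three situations apart.

### 3.2 Replacements at a Glance

**Definition 2** (Replacement). *A theory $\mathcal K'$* simulates *a knowledge base $\mathcal K$ if $\mathcal K\cup\mathcal H$ and $\mathcal K'\cup\mathcal H$ are equisatisfiable for every Horn knowledge base $\mathcal H$ that contains no* private *symbol, that is, no symbol occurring in $\mathcal K'$ but not in $\mathcal K$. We call $\mathcal H$ a* context.

*A* replacement *of $\mathcal K$ is a list $\mathcal H_1,\dots,\mathcal H_k$ of Horn knowledge bases, with no transitivity axioms beyond those of $\mathcal K$, whose disjunction simulates $\mathcal K$. Each $\mathcal H_i$ is an* alternative.

Any rewriting that preserves models up to fresh symbols yields a simulating theory. Renaming $A$ to $\neg A'$, as in negative absorption, is not covered, since it changes the context too.

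We also need a measure of or-branching that does not depend on a calculus. Let $\Phi$ be a finite set of atomic concept assertions and equalities. The *outcome* of a model is the set of members of $\Phi$ that it satisfies. An outcome is *minimal* if no model has a strictly smaller one.

Consider a model-building calculus in which each model satisfies the members of $\Phi$ on some open branch, and each open branch has a model satisfying exactly its members of $\Phi$. A complete derivation then has a separate open branch for every minimal outcome. Preprocessing cannot lower this number. Indeed, a context can forbid any subset of $\Phi$, so if $\mathcal K'$ simulates $\mathcal K$ and $\Phi$ has no private symbols, then $\mathcal K\cup\mathcal H$ and $\mathcal K'\cup\mathcal H$ have the same minimal outcomes.

Our algorithm rests on two observations. First, a satisfiable Horn theory has a model that is a *periodic power*. In such a model, every concept is a Boolean combination of certain *pointwise* concepts. Second, pointwise concepts can be defined exactly by Horn clauses, using the idea behind (2). What remains is a finite propositional problem.

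### 3.3 Related Work

**Horn rewriting.** Horn DLs were introduced by Hustadt, Motik, and Sattler (2005), and Ortiz, Rudolph, and Šimkus (2011) established polynomial data complexity in the presence of nominals. Kaminski and Cuenca Grau (2015) study rewritings that are correct for all ABoxes; they prove undecidability for $\mathcal{ALCF}$ and give sufficient conditions. Datalog rewritability is decidable for $\mathcal{SHI}$ but not for $\mathcal{ALCF}$ (Bienvenu, ten Cate, Lutz, & Wolter, 2014). Quantifying over contexts, as we do, follows the idea of strong equivalence (Lifschitz, Pearce, & Valverde, 2001).

**Dichotomies.** Lutz and Wolter (2012) began the classification of individual ontologies by data complexity. Hernich, Lutz, Papacchini, and Wolter (2017) proved a decidable dichotomy for $\mathcal{ALCHIQ}$ ontologies of depth one, and they observed that tractability is not preserved under union. Theorem 2 concerns tractability under all Horn extensions, and it covers nominals and transitive roles.

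**Model theory.** Jung, Papacchini, Wolter, and Zakharyaschev (2019) observed that (1) is equivalent to a first-order Horn sentence. They showed that adding this pattern to Horn-$\mathcal{ALC}$ still does not capture all such $\mathcal{ALC}$ TBoxes. Corollary 1 captures them all, up to simulation.

Periodic powers are due to Chen and Müller (2013). Pointwise concepts are a DL version of the $h$-formulas of Palyutin (1980). Lemmas 1 and 2 adapt classical facts about these formulas and about reduced products (see also Galvin, 1970). We prove them directly, since the translation must stay inside $\mathcal{SHOIQ}^+$.

## 4. The Replacement Algorithm

We analyze periodic powers in Section 4.1, translate the analysis into Horn clauses in Section 4.2, and compute replacements in Section 4.3.

### 4.1 Periodic Powers

**Definition 3** (Periodic Power). *The domain of the* periodic power *$I^*$ consists of the periodic sequences $f:\mathbb N\to\triangle^I$. An atomic concept or role holds of sequences if and only if it holds at every position. We write $\bar u$ for the constant sequence with entry $u$. An individual $a$ denotes the constant sequence with entry $a^I$.*

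First-order Horn theories are preserved under direct products $I\times J$ and under periodic powers. To see this, skolemize the theory and apply the Skolem functions position by position. This maps periodic sequences to periodic sequences, and universal Horn sentences are preserved under products and substructures.

The *interleaving* of $f_1,\dots,f_s$ with block length $\ell$ takes the first $\ell$ entries of each $f_i$ in turn, then the next $\ell$ entries of each, and so on. Interleaving is an isomorphism from $(I^*)^s$ to $I^*$. If $\ell$ is a period of $f$, it maps $(f,\dots,f)$ to $f$. The block length is 1 unless stated otherwise.

**Definition 4** (Pointwise Concept). *Pointwise concepts are generated by*

$$P::=\top\mid A\mid\{a\}\mid\exists S.\mathsf{Self}\mid P\sqcap P'\mid\exists R.P\mid\nabla R.(P,P')\mid{=}1\,S.P,$$

*where $\nabla R.(P,P')$ abbreviates $\exists R.P\sqcap\forall R.(\neg P\sqcup P')$, and ${=}1\,S.P$ abbreviates $\exists S.P\sqcap{\leq}1\,S.P$. For a finite set $\mathbf P$ of pointwise concepts, the* $\mathbf P$-label *of an element is the set of members of $\mathbf P$ that it satisfies. Inside a concept, a set $p\subseteq\mathbf P$ stands for its conjunction.*

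**Lemma 1** (Pointwise Evaluation). *An element of $I^*$ or of $I\times J$ satisfies a pointwise concept if and only if all its entries do. Hence its label is the intersection of the labels of its entries.*

*Proof.* We use induction and treat $I^*$; products are analogous. The base cases and conjunction are immediate. For $\exists R.P$, witnesses for the entries of $f$ can be chosen to depend only on the entry, so they form a periodic sequence.

Now let $f$ have an $R$-neighbor $g$ in $P$, and let $y$ be any $R$-neighbor of $f(i)$ in $P$. Take a common period $\ell$ of $f$ and $g$, and change $g$ to $y$ at all positions congruent to $i$ modulo $\ell$. The result is again an $R$-neighbor of $f$ in $P$. So the $i$-th entries of these neighbors of $f$ are exactly the $R$-neighbors of $f(i)$ in $P$. The cases $\nabla R.(P,P')$ and ${=}1\,R.P$ follow. ∎

We associate with each concept $C$ a finite set $\mathbf P(C)$ of pointwise concepts. If $C$ is $\top$, atomic, a nominal, or a $\mathsf{Self}$ concept, then $\mathbf P(C)=\{C\}$. We set $\mathbf P(\neg C)=\mathbf P(C)$ and $\mathbf P(C\sqcap D)=\mathbf P(C)\cup\mathbf P(D)$. The set $\mathbf P({\geq}n\,R.D)$ extends $\mathbf P(D)$ with $\exists R.p$, $\nabla R.(p,P)$, and, if $n\geq2$, ${=}1\,R.p$, for all $p\subseteq\mathbf P(D)$ and $P\in\mathbf P(D)$.

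**Definition 5** (Regularity). *Given ${\geq}n\,R.D$, an element $x$, and $p\subseteq\mathbf P(D)$, let $\#(x,p)$ be the number of $R$-neighbors of $x$ whose $\mathbf P(D)$-label is exactly $p$. The* predicted number *$\nu(x,p)$ is*

- *$0$ if $x$ is not in $\exists R.p$, or is in $\nabla R.(p,P)$ for some $P\in\mathbf P(D)\setminus p$;*
- *otherwise $1$ if $x$ has exactly one $R$-neighbor in $p$; and*
- *otherwise $\infty$.*

*An interpretation is* regular *for $C$ if $\min(n,\#(x,p))=\min(n,\nu(x,p))$ for all subconcepts ${\geq}n\,R.D$ of $C$ and all $x$ and $p$.*

**Lemma 2** (Elimination). *Each periodic power is regular for every concept $C$. Furthermore, there is a family of subsets of $\mathbf P(C)$, called* good *for $C$, such that in every interpretation regular for $C$, an element satisfies $C$ if and only if its label is good.*

*Proof.* If $\nu(x,p)\leq1$, then $\#(x,p)=\nu(x,p)$ in every interpretation. So let $\nu(f,p)=\infty$ in $I^*$. Choose an $R$-neighbor of $f$ in $p$ and, for each $P\in\mathbf P(D)\setminus p$, an $R$-neighbor in $p$ but not in $P$. Interleave them, using a period of $f$ as the block length. By Lemma 1, the result $g$ is an $R$-neighbor of $f$ with label exactly $p$.

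There is another $R$-neighbor $g'\neq g$ in $p$. For $t\geq1$, interleave $t$ copies of $g$ and one copy of $g'$, using a common period of $f$, $g$, and $g'$. This gives infinitely many $R$-neighbors with label $p$.

The second claim follows by induction on $C$. An element $x$ satisfies ${\geq}n\,R.D$ if and only if the numbers $\min(n,\#(x,p))$, for $p$ good for $D$, sum to at least $n$. By regularity, the label of $x$ determines these numbers. ∎

### 4.2 Translation into Horn Clauses

**Lemma 3** (Horn Definitions). *For each finite set of pointwise concepts there is a Horn knowledge base $\mathsf{Def}$, with a fresh atomic concept $[P]$ for each $P$ in the set, such that $[P]$ and $P$ coincide in all models of $\mathsf{Def}$, and every interpretation has an expansion satisfying $\mathsf{Def}$.*

*Proof.* We define $Q=[P]$ by induction on $P$. For $\top$, atomic concepts, $\mathsf{Self}$ concepts, conjunctions, and existential restrictions, both directions of the equivalence are Horn. For $\{a\}$, we use $Q(a)$ and $Q(x)\to x\approx a$.

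For $\nabla R.(P,P')$, we take a fresh role $W\sqsubseteq R$ and these clauses:

$$\begin{array}{ll}Q(x)\to[\exists R.P](x)&\quad Q(x)\wedge R(x,y)\wedge[P](y)\to[P'](y)\\ {}[\exists R.P](x)\to\exists W.[P](x)&\quad W(x,y)\wedge[P'](y)\to Q(x)\end{array}$$

The first row gives $Q\sqsubseteq\nabla R.(P,P')$, and the second gives the converse. To expand an interpretation, let $W$ select an $R$-neighbor in $P$ where one exists, outside $P'$ if possible.

For ${=}1\,S.P$, we state $Q\sqsubseteq[\exists S.P]\sqcap{\leq}1\,S.[P]$. For the converse, we take fresh roles $W_1,W_2\sqsubseteq S$ and the clauses

$$[\exists S.P](x)\to\exists W_i.[P](x)\quad(i=1,2),\qquad W_1(x,y)\wedge W_2(x,y)\to Q(x).$$

To expand an interpretation, let $W_1$ and $W_2$ select different neighbors if possible. ∎

From now on, every knowledge base that mentions $[P]$ tacitly includes its definition. The next lemma shows that a context can force a model to behave like a periodic power.

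**Lemma 4** (Enforcing Regularity). *For each concept $C$ there is a Horn knowledge base $\mathsf{Reg}$ whose models are regular for $C$, and which is satisfied by an expansion of every periodic power.*

*Proof.* For each subconcept ${\geq}n\,R.D$ and each $p\subseteq\mathbf P(D)$, take fresh roles $W_1,\dots,W_n\sqsubseteq R$. Add these clauses for all $i$, all $j\neq i$, and all $P\in\mathbf P(D)$:

$$\begin{array}{c}[\exists R.p](x)\to\exists W_i.[p](x)\\ W_i(x,y)\wedge[P](y)\to[\nabla R.(p,P)](x)\\ W_i(x,y)\wedge W_j(x,y)\to[{=}1\,R.p](x)\end{array}$$

If $\nu(x,p)=\infty$, the $n$ witnesses have label exactly $p$ and are pairwise distinct. Hence all models are regular.

Now let $x$ be in $\exists R.p$ in a periodic power, and let $p'\supseteq p$ be the set of all $P\in\mathbf P(D)$ such that $x$ is in $\nabla R.(p,P)$. The $R$-neighbors of $x$ in $p$ are exactly those in $p'$. So $\nu(x,p')$ is $1$ if there is one such neighbor, and $\infty$ otherwise. By Lemma 2, we can choose witnesses with label $p'$, pairwise distinct in the second case. They satisfy all clauses. ∎

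### 4.3 Computing Replacements

Fix $\mathcal K$ with RBox $\mathcal R$. In this subsection, labels refer to $\mathbf P=\mathbf P(C_{\mathcal K})$, and "good" means good for $C_{\mathcal K}$.

**Definition 6** (Profile). *A* profile *is a nonempty family of subsets of $\mathbf P$ that is closed under intersection. The profile $\pi(I)$ of $I$ is the closure under intersection of the labels occurring in $I$. The* product *of two profiles is $\pi\cdot\pi'=\{p\cap p'\mid p\in\pi,\ p'\in\pi'\}$. A set of profiles is* closed *if it is closed under products. Finally, $\Pi(\mathcal K)=\{\pi(I)\mid I\models\mathcal K\}$.*

By Lemma 1, $\pi(I)$ is the set of labels occurring in $I^*$. Moreover, $\pi(I^*)=\pi(I)$, $\pi(I\times J)=\pi(I)\cdot\pi(J)$, and $\pi\cdot\pi=\pi$. By Lemma 2, for each model $I$ of $\mathcal R$,

$$I^*\models\mathcal K\quad\text{if and only if}\quad\text{all members of }\pi(I)\text{ are good.}\tag{3}$$

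**Lemma 5** (Defining Profiles). *For each closed set $M$ of profiles, one can compute a Horn knowledge base $\mathsf{Prof}(M)$ such that $I$ has an expansion satisfying $\mathsf{Prof}(M)$ if and only if $\pi(I)\in M$.*

*Proof.* Take a fresh individual $o$, a fresh role $V$, and the Horn axiom $\top\sqsubseteq\exists V^-.\{o\}$, which makes every element a $V$-neighbor of $o$. Let $\mathbf G$ consist of the concepts $\exists V.p$ and $\nabla V.(p,P)$ for $p\subseteq\mathbf P$ and $P\in\mathbf P$.

For a profile $\pi$, define $\gamma(\pi)\subseteq\mathbf G$ as follows. It contains $\exists V.p$ if some member of $\pi$ includes $p$. It contains $\nabla V.(p,P)$ if, in addition, all such members contain $P$. Then the $\mathbf G$-label of $o$ is $\gamma(\pi(I))$, and $\gamma(\pi\cdot\pi')=\gamma(\pi)\cap\gamma(\pi')$. The map $\gamma$ is injective: $p\in\pi$ if and only if $\gamma(\pi)$ contains $\exists V.p$ and no $\nabla V.(p,P)$ with $P\notin p$.

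It remains to say that the $\mathbf G$-label of $o$ lies in $\gamma(M)$, a family closed under intersection. For each $Y\subseteq\mathbf G$, we state that if $o$ satisfies $Y$, then it satisfies the least member of $\gamma(M)$ that includes $Y$. If there is no such member, the consequent is $\bot$. By Lemma 3, these statements are (H1) clauses. ∎

**Lemma 6** (Models of Alternatives). *Let $\mathcal H_i$ be an alternative in a replacement of $\mathcal K$, and let $J\models\mathcal H_i$. Then $\pi(J)\in\Pi(\mathcal K)$, and all members of $\pi(J)$ are good. In particular, $J^*\models\top\sqsubseteq C_{\mathcal K}$.*

*Proof.* Let $p\in\pi(J)$. Form a context $\mathcal H$ from $\mathsf{Prof}(\{\pi(J)\})$, from $\mathsf{Reg}$ for $C_{\mathcal K}$, and from assertions saying that a fresh individual has label exactly $p$. Choose its auxiliary symbols outside the replacement.

An expansion of $J^*$ satisfies $\mathcal H_i\cup\mathcal H$, so $\mathcal K\cup\mathcal H$ has a model. This model has profile $\pi(J)$, is regular, and contains an instance of $C_{\mathcal K}$ with label $p$. By Lemma 2, $p$ is good. ∎

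We can now prove our main result.

**Theorem 1.** *Let $\mathcal K$ be a $\mathcal{SHOIQ}^+$ knowledge base.*

1. *$\mathcal K$ has a replacement if and only if $I^*\models\mathcal K$ for every model $I$ of $\mathcal K$.*
2. *$\mathcal K$ has a replacement with at most one alternative if and only if $(I\times J)^*\models\mathcal K$ for all models $I$ and $J$ of $\mathcal K$.*
3. *Both conditions are decidable. If a replacement exists, one with the least number of alternatives is computable. The running time is elementary for each fixed nesting depth of restrictions.*

*Proof.* Let $\mathcal H_1,\dots,\mathcal H_k$ be a replacement, and let $M_i=\{\pi(J)\mid J\models\mathcal H_i\}$. Each $M_i$ is closed, since $\mathcal H_i$ is preserved under products. By Lemma 6, $M_i\subseteq\Pi(\mathcal K)$.

If $I\models\mathcal K$, then $\mathcal K\cup\mathsf{Prof}(\{\pi(I)\})$ is satisfiable, so $\pi(I)$ lies in some $M_i$. By Lemma 6 and (3), $I^*\models\mathcal K$. Thus the condition in Claim 1 is necessary, and $\Pi(\mathcal K)$ is a union of $k$ closed sets.

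Conversely, assume the condition in Claim 1. By (3), the profiles in $\Pi(\mathcal K)$ contain only good labels. Let $\Pi(\mathcal K)=M_1\cup\dots\cup M_k$ with each $M_i$ closed. Such a cover exists because singletons are closed. We claim that the knowledge bases

$$\mathcal H_i=\mathcal R\cup\mathsf{Prof}(M_i)\tag{4}$$

form a replacement. Let $\mathcal H$ be a context. A model of $\mathcal K\cup\mathcal H$ has its profile in some $M_i$, so it expands to a model of $\mathcal H_i\cup\mathcal H$. If $J\models\mathcal H_i\cup\mathcal H$, then $J^*\models\mathcal H$ because $\mathcal H$ is Horn, and $J^*\models\mathcal K$ by (3).

This proves Claim 1. It also shows that the least number of alternatives is the least number of closed sets whose union is $\Pi(\mathcal K)$.

At most one alternative is therefore needed exactly when $\Pi(\mathcal K)$ is closed and its profiles contain only good labels. By (3) and $\pi\cdot\pi=\pi$, this is the condition in Claim 2.

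For Claim 3, a profile $\pi$ lies in $\Pi(\mathcal K)$ if and only if $\mathcal K$ is satisfiable together with $\top\sqsubseteq\exists V^-.\{o\}$ and assertions giving $o$ the $\mathbf G$-label $\gamma(\pi)$. This is a $\mathcal{SHOIQ}^+$ satisfiability test. The good labels are computed by the induction in Lemma 2, and a smallest cover is found by exhaustive search. All steps are elementary in $|\mathcal K|+|\mathbf P|$, and $|\mathbf P|$ grows by one exponential per level of nesting. ∎

The proof uses only that contexts are preserved under periodic powers. Hence (4) is correct for every first-order Horn context without private symbols. Such contexts include negated conjunctive queries, so query answers are preserved too.

The alternatives in (4) differ only in the (H1) clauses about $o$. They can thus be combined into one clause set with a single $k$-way disjunction at $o$. Once transitivity is eliminated as in Lemma 7 below, every hypertableau derivation for this set and a Horn context has at most $k$ branches.

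**Corollary 1.** *A $\mathcal{SHOIQ}^+$ knowledge base $\mathcal K$ has a replacement with at most one alternative in each of the following cases:*

1. *some first-order Horn theory simulates $\mathcal K$;*
2. *$\mathcal K$ mentions no individuals and has a replacement.*

*Proof.* Lemma 6 and the necessity part of Theorem 1 use only that alternatives are preserved under products and periodic powers. This gives the first case. In the second case, the disjoint union of two models $I$ and $J$ is a model, and its profile includes $\pi(I)\cdot\pi(J)$. So $(I\times J)^*\models\mathcal K$ by (3). ∎

## 5. A Dichotomy for Normalized Knowledge Bases

We first show that Horn knowledge bases are tractable in the data. We then show that a normalized knowledge base without a replacement gives rise to arbitrarily many independent choices.

### 5.1 Reasoning with Horn Knowledge Bases

The following lemma is a variant of a result of Ortiz et al. (2011). We prove it because our clauses include (H6) and (H7), and because of the problems described in Section 7.2. Uniquely realized types are handled like the kings of Grädel, Kolaitis, and Vardi (1997).

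**Lemma 7** (Tractability). *For each fixed Horn knowledge base $\mathcal H$, the satisfiability of $\mathcal H\cup\mathcal A$ is decidable in time polynomial in the size of the ABox $\mathcal A$.*

*Proof.* We eliminate transitivity in the standard way (Kazakov, 2009), reading symmetry axioms as role inclusions. For each (H2) clause and each transitive subrole $T$ of its role $R$, we add $A\sqsubseteq\forall T.B'$, $B'\sqsubseteq\forall T.B'$, and $B'\sqsubseteq B$, with $B'$ fresh.

We may assume that $\mathcal A$ is nonempty, contains the assertions and individuals of $\mathcal H$, and uses only concepts and roles of $\mathcal H$. After merging equal individuals, we read $\mathcal A$ as a finite interpretation.

The *type* of an element records its atomic concepts, its loops, and the individuals of $\mathcal H$ that denote it. The *link* from $x$ to a neighbor $y\neq x$ records both types and the roles connecting them. Links are compared by componentwise inclusion. A link is *counted* by an (H4) clause if it matches $A(x)\wedge S(x,y)\wedge B(y)$. All role axioms and clauses other than (H3) and (H4) merely restrict which types and links occur.

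*The algorithm.* Choose a set $Y$ of individuals, of size bounded in terms of $\mathcal H$, such that:

- $Y$ contains the individuals of $\mathcal H$;
- $Y$ contains two individuals of each type, or all of them if there are fewer; and
- for each individual $x$, some $x'\in Y$ of the same type has each link within $Y$ as often as $x$ has it in $\mathcal A$, counting up to two.

Reject if $\mathcal H\cup\mathcal A|_Y$ is unsatisfiable or if $\mathcal A$ contains some $a\not\approx a$. If $\mathcal H\cup\mathcal A|_Y$ entails a new atomic assertion or equality over $Y$, add it and repeat. Otherwise accept. Each entailment test has constant size, and there are polynomially many rounds. Rejection is clearly correct.

*The initial structure.* Suppose that the algorithm accepts. A product of finitely many models of $\mathcal H\cup\mathcal A|_Y$ refutes all atoms over $Y$ that are not entailed. Its periodic power $I$ is a model of $\mathcal H$ containing $\mathcal A|_Y$ as an induced substructure.

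Call an element of $I$, and its type, *royal* if no other element has that type. No type in $I$ properly includes a royal type, since interleaving would produce a second element of the royal type. For each type $\tau$ in $I$, choose one element of type $\tau$ for each set of links found at such elements. Let $g_\tau$ be their interleaving; it has type $\tau$.

A royal type occurs at most once in $\mathcal A$, and then within $Y$. Add the missing royal elements to $\mathcal A$, and link all royal elements to each other as in $I$. We extend this structure while maintaining three properties:

1. Each royal type occurs exactly once.
2. Each element $x$ has a *guide* $x'$ in $I$ of the same type $\tau$, and each link at $x$ occurs at $x'$ or at $g_\tau$.
3. All (H4) clauses hold.

Initially, the guides come from the choice of $Y$, and royal elements guide themselves. Property 3 holds within $\mathcal A$ by the choice of $Y$. It survives the addition of royal elements, because two neighbors of a royal element counted by the same clause have the same link, and hence the same type.

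*Adding a witness.* Suppose that $x$, of type $\tau$, lacks a witness for an (H3) clause. Let $y$ be a witness for $g_\tau$ in $I$. Each component of $y$ is a witness for the corresponding component of $g_\tau$. It differs from that component, since otherwise $x$ would be its own witness. Hence there is a link $\lambda$ from $g_\tau$ to $y$, and every element of type $\tau$ in $I$ has a link that includes $\lambda$.

No (H4) clause counts both $\lambda$ and an existing link $\mu$ at $x$. Otherwise, the element of $I$ at which $\mu$ occurs by Property 2 has only one counted neighbor. Then $\mu\supseteq\lambda$, and $x$ already has a witness.

If $y$ is not royal, attach a new element to $x$ by the link $\lambda$, with guide $y$.

If $y$ is royal, then $x$ is not, as otherwise the two would already be linked. Every element of type $\tau$ in $I$ has a link including $\lambda$ to $y$ itself. There are at least two such elements, so the reverse of $\lambda$ is not counted at $y$. An existing link from $x$ to $y$ would include $\lambda$ by Property 2, so there is none. We connect $x$ to $y$ by $\lambda$.

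Both steps preserve the three properties. Repeating them fairly yields a model of $\mathcal H\cup\mathcal A$ in the limit. ∎

### 5.2 Unavoidable Choices

**Lemma 8** (Choice Gadget). *Let $\mathcal K$ be normalized, $I\models\mathcal K$, and $I^*\not\models\mathcal K$. Then there are fresh individuals $\vec b$, a finite set $\Gamma$ of pointwise concept assertions and role assertions about $\vec b$, a finite set $\Phi$ of pointwise concept assertions and equalities about $\vec b$, and tuples $\vec u_1,\dots,\vec u_r$ in $I$, such that:*

1. *every model of $\mathcal K\cup\Gamma$ satisfies some member of $\Phi$;*
2. *every $\vec u_j$ satisfies $\Gamma$; and*
3. *every member of $\Phi$ is false for some $\vec u_j$.*

*Proof.* The RBox and the assertions of $\mathcal K$ are Horn, so some $f$ in $I^*$ falsifies all disjuncts of a concept inclusion. Name $f$ by $b_0$. For each disjunct, we record facts true in $I^*$ that imply its falsity at $b_0$.

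A literal concept, a nominal, or a possibly negated $\mathsf{Self}$ concept has the form $P$ or $\neg P$ with $P$ pointwise. We record its negation.

For $\forall R.B$ or ${\leq}n\,R.B$, we name the one or $n+1$ neighbors that violate it. We record their role assertions, the relevant literal assertions, and their inequalities.

For ${\geq}n\,R.B$, the element $f$ has finitely many $R$-neighbors in $B$. The case $B=\bot$ needs nothing. Otherwise, the interleaving argument of Lemma 2 leaves the following possibilities, and we record the one that holds.

- If $B$ is atomic or $\top$, then $f$ is outside $\exists R.B$, or $n\geq2$ and $f$ is in ${=}1\,R.B$.
- If $B=\neg A$, then $f$ is outside $\exists R.\top$, or in $\nabla R.(\top,A)$, or $n\geq2$ and $f$ is in ${=}1\,R.\top$.

Let $\Gamma$ contain the positive recorded facts, and let $\Phi$ contain the negative ones with the negation removed. This gives Property 1. Let $r$ be a common period of the named sequences, and let $\vec u_1,\dots,\vec u_r$ be their entries at the first $r$ positions. Lemma 1 gives Properties 2 and 3. ∎

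**Theorem 2.** *For each normalized $\mathcal{SHOIQ}^+$ knowledge base $\mathcal K$, exactly one of the following holds, and it is decidable which.*

1. *$\mathcal K$ has a replacement, say with $k$ alternatives. For every Horn knowledge base $\mathcal H$, the union $\mathcal K\cup\mathcal H$ has at most $k$ minimal outcomes over any set of atoms, and the satisfiability of $\mathcal K\cup\mathcal H\cup\mathcal A$ is decidable in time polynomial in the ABox $\mathcal A$.*
2. *There are a Horn knowledge base $\mathcal H$, a constant $c>1$, and ABoxes $\mathcal A_t$ with $O(t)$ assertions, such that $\mathcal K\cup\mathcal H\cup\mathcal A_t$ has at least $c^t$ minimal outcomes over a set of $O(t)$ atoms.*

*In the second case, if all models of $\mathcal K$ have at least three elements, then the satisfiability of $\mathcal K\cup\mathcal H'\cup\mathcal A$ is NP-hard for some fixed Horn knowledge base $\mathcal H'$.*

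*Proof.* Suppose that $\mathcal K$ has a replacement. Each $\mathcal H_i\cup\mathcal H$ is preserved under products, so it has at most one minimal outcome. Together with Lemma 7, this gives the first case and excludes the second.

Otherwise, Theorem 1 lets us apply Lemma 8. Its properties imply $r\geq2$. We take $\mathcal H=\mathsf{Def}$ and write $[P]$ for $P$ in $\Gamma$ and $\Phi$. Let $\mathcal A_t$ consist of $t$ copies of $\Gamma$ over disjoint individuals, and consider outcomes over the $t$ copies of $\Phi$.

Interpreting each copy by one of the $\vec u_j$ gives $r^t$ models, and the outcome of each includes a minimal outcome. A minimal outcome contains a member of every copy of $\Phi$, so it is true in at most $(r-1)^t$ of these models. Hence there are at least $(r/(r-1))^t$ minimal outcomes. Theorem 1 decides between the two cases.

For NP-hardness, we turn the gadget into a Boolean choice. For a model $J$ of $\mathcal K$, let $\mathfrak G(J)$ be the family of all $G\subseteq\Phi$ such that some tuple satisfying $\Gamma$ falsifies all of $\Phi\setminus G$. Choose $J$ with $\mathfrak G(J)\supseteq\mathfrak G(I)$ and $\mathfrak G(J)$ maximal. The minimal members $G_1,\dots,G_s$ of $\mathfrak G(J)$ are nonempty and have empty intersection, so $s\geq2$.

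Let $\mathcal H'$ contain, for each $i$, a copy of $\Gamma$ with the members of $\Phi\setminus G_i$ negated. By maximality, every model of $\mathcal K\cup\mathcal H'$ has the family $\mathfrak G(J)$. So each tuple satisfying $\Gamma$ either satisfies $G_1$, in which case it *has bit 0*, or satisfies some $G_i$ with $i\geq2$, in which case it *has bit 1*. In $J$, some tuple has only bit 0 and some tuple has only bit 1.

We now reduce from 3-colorability. The ABox contains the graph, stored in a fresh role. For each vertex $v$, it contains two copies of $\Gamma$ and an assertion $V_{h,i}(v,b)$, where $b$ is the $i$-th individual of the $h$-th copy and the roles $V_{h,i}$ are fresh.

We add (H2) and (H7) clauses to $\mathcal H'$ that record at $v$ which members of $\Phi$ hold in each copy. Further Horn clauses derive the two bits, assign the three colors to the patterns $00$, $01$, and $1{*}$, and forbid equal colors on adjacent vertices.

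In any model, each vertex receives a color, so the graph is 3-colorable. Conversely, take a coloring and three distinct elements of $J$. Map each vertex to the element for its color, and map its two copies of $\Gamma$ to a fixed pair of single-bit tuples encoding that color. Interpreting the remaining fresh symbols minimally gives a model. ∎

Some assumption on the domain is needed for NP-hardness. If $\mathcal K$ is $\top\sqsubseteq\{a\}\sqcup\{b\}$, then $\mathcal K\cup\mathcal H$ has finitely many models up to isomorphism, and mapping an ABox into one of them is a 2-SAT problem.

## 6. The Cost of Eliminating Or-Branching

The replacements from Section 4 can be nonelementarily large. We now show that this cannot be avoided. Let $\mathsf{tow}(0)=1$ and $\mathsf{tow}(j+1)=2^{\mathsf{tow}(j)}$.

We encode large values by nested trees, a standard technique for nonelementary lower bounds (see, e.g., Göller, Jung, & Lohrey, 2015). The difficulty is to compare such values by a small concept that is also preserved under periodic powers.

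### 6.1 A Concept Preserved under Periodic Powers

Fix $n\geq1$. The knowledge base $\mathcal B_n$ says that the role $U$ is reflexive and symmetric, and it contains these axioms for $1\leq j\leq n$:

$$Z_j\sqsubseteq U,\qquad\exists Z_j^-.\top\sqsubseteq N\sqcup\exists Z_j^-.\neg X,\tag{5}$$

$$N\sqsubseteq X\sqcap B_0\sqcap B_1\sqcap\exists Z_j.\mathsf{Self}\sqcap{\leq}1\,U.\top.\tag{6}$$

The second axiom in (5) has the form (1), so $\mathcal B_n$ is equivalent to a first-order Horn theory. We call the instances of $N$ *neutral*. A neutral element is its own only neighbor under the roles of $\mathcal B_n$. It therefore satisfies every pointwise concept over the symbols of $\mathcal B_n$.

Let $d_j=(n+1)(n+1-j)$, and let $\exists U^d$ stand for $d$ nested restrictions $\exists U$. Distances below are measured along $U$. We define

$$C_0=\top,\qquad C_j=\forall Z_j.(\neg C_{j-1}\sqcup B_0\sqcup B_1),\qquad D_j=\neg X\sqcap{\geq}2\,Z_j.C_{j-1},$$

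$$E=(C_n\sqcap\neg N)\sqcup\exists U^{d_1}.D_1\sqcup\dots\sqcup\exists U^{d_n}.D_n.$$

The concept $C_j$ will say that all entries of a sequence encode the same value. It is not preserved under periodic powers, but any failure of preservation creates a nearby instance of some $D_i$.

**Lemma 9** (Preservation). *If $I\models\mathcal B_n$ and $u\in E^I$, then $\bar u\in E^{I^*}$.*

*Proof.* We first prove the following claim by induction on $j$, for all elements $u$ of $I$.

(†) If $I^*$ has no instance of $D_1,\dots,D_j$ within distance $j+1$ of $\bar u$, then $u\in C_j^I$ if and only if $\bar u\in C_j^{I^*}$.

The case $j=0$ is trivial. For $j\geq1$, suppose that $\bar u$ has a $Z_j$-neighbor $g$ in $C_{j-1}$ with two distinct entries $v$ and $v'$. No entry of $g$ is neutral, since it would then equal $u$ and be the only $Z_j$-neighbor of $u$. By (5), $g$ has a $Z_j^-$-neighbor $m$ outside $X$.

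Let $w$ be the interleaving of $\bar u$ and $m$. It lies outside $X$ and within distance 2 of $\bar u$. The interleavings of $\bar v$ with $g$ and of $\bar v'$ with $g$ are distinct $Z_j$-neighbors of $w$. They have the same set of entries as $g$, so they satisfy $C_{j-1}$ by Lemmas 1 and 2. Thus $w$ is in $D_j$, a contradiction.

All $Z_j$-neighbors of $\bar u$ in $C_{j-1}$ are therefore constant. By the induction hypothesis, they are exactly the $\bar v$ such that $v$ is a $Z_j$-neighbor of $u$ in $C_{j-1}^I$. This proves (†).

Now let $u\in E^I$ and $\bar u\notin E^{I^*}$. For each $i$, there is then no instance of $D_i$ within distance $d_i\geq n+1$ of $\bar u$. By (†), $u$ is not in $C_n\sqcap\neg N$. So, for some $j$, an element $w\in D_j^I$ lies within distance $d_j$ of $u$.

For $i<j$ we have $d_i\geq d_j+1+j$. Hence (†) applies with index $j-1$ to the $Z_j$-neighbors of $w$. It follows that $\bar w\in D_j^{I^*}$, so $\bar u\in E^{I^*}$, a contradiction. ∎

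### 6.2 The Lower Bounds

Let $\mathcal D_0$ be a singleton, and let $\mathcal D_j$ be the set of functions from $\mathcal D_{j-1}$ to $\{0,1\}$. Thus $|\mathcal D_j|=\mathsf{tow}(j)$.

A *code* of level 0 is a single element. A code of level $j$ with value $F\in\mathcal D_j$ is an element with exactly one $Z_j$-neighbor for each $z\in\mathcal D_{j-1}$. This neighbor is a separate code with value $z$, and it satisfies $B_{F(z)}$ but not $B_{1-F(z)}$.

The interpretation $I_n$ contains one neutral element $e$ and a code $c_F$ for each $F\in\mathcal D_n$. For each code of level $j-1<n$ within these trees, it also contains a *probe*, whose only $Z_j$-neighbor is that code. The concept $X$ holds everywhere except at the probes. The role $U$ is the reflexive and symmetric closure of the roles $Z_j$. Then $I_n\models\mathcal B_n$, and every $c_F$ is in $E$.

In the rest of this section, labels refer to $\mathbf P(E)$, and $\lambda_F$ is the label of $c_F$. Note that $N\in\mathbf P(E)\setminus\lambda_F$.

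**Lemma 10** (Separation). *Neither $\mathbf P(E)$ nor any $\lambda_F\cap\lambda_{F'}$ with $F\neq F'$ is good for $E$.*

*Proof.* Consider a sequence in $I_n^*$ whose entries are $e$ or codes of level $j$. We claim that it satisfies $C_j$ if and only if all its codes have the same value. This is trivial for $j=0$. For $j\geq1$, by induction, its $Z_j$-neighbors in $C_{j-1}$ are those that select the same argument $z$ in every code. Such a neighbor is in $B_0\sqcup B_1$ exactly when the codes agree at $z$. This proves the claim.

Next, each $D_j$ is empty in $I_n^*$. A sequence outside $X$ has a probe among its entries. In any of its $Z_j$-neighbors in $C_{j-1}$, the probe fixes the common value of all codes. This value determines the neighbor, so there is at most one.

Thus $E$ coincides with $C_n\sqcap\neg N$ in $I_n^*$. It holds neither at $\bar e$ nor at the interleaving of $\bar c_F$ and $\bar c_{F'}$. These elements have the labels in question. ∎

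For a further role $T$ and atomic concept $A$, let

$$\mathcal K_n=\mathcal B_n\cup\{A\sqsubseteq\exists T.N\sqcap\exists T.E\},\qquad\mathcal K_n'=\mathcal B_n\cup\{E(a)\}.$$

Both are $\mathcal{SHIQ}^+$ knowledge bases without transitivity axioms, of size polynomial in $n$.

**Theorem 3.** *For each $n\geq1$:*

1. *$\mathcal K_n'$ has a replacement, but every replacement has at least $\mathsf{tow}(n)$ alternatives.*
2. *$\mathcal K_n$ has a replacement with one alternative. In every replacement, however many alternatives it has, some alternative contains at least $\mathsf{tow}(n-1)$ existential clauses.*

*Proof.* (Claim 1) A replacement exists by Lemma 9 and Theorem 1. For each $F$, the context saying that $a$ has label $\lambda_F$ is satisfiable with $\mathcal K_n'$, and hence with some alternative. Suppose that one alternative serves for $F\neq F'$. Taking a product, it has a model $J$ in which $a$ has label $\lambda_F\cap\lambda_{F'}$. By Lemma 6, $J^*\models E(a)$, which contradicts Lemma 10.

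(Claim 2) Let $I\models\mathcal K_n$, and let $f$ be in $A$ in $I^*$. Neutral $T$-neighbors of its entries form a neutral $T$-neighbor of $f$. Now choose a $T$-neighbor $u\in E^I$ of $f(0)$. Use $u$ at the positions where $f$ has the entry $f(0)$, and use neutral neighbors elsewhere. The resulting $T$-neighbor of $f$ has the same label as $\bar u$, so it is in $E$ by Lemmas 2 and 9. Thus $I^*\models\mathcal K_n$, and one alternative suffices by Theorem 1 and Corollary 1.

For the lower bound, take pairwise unequal individuals $a_F$ for $F\in\mathcal D_n$. Let the context $\mathcal H$ contain these inequalities, the assertions $A(a_F)$, the RBox of $\mathcal B_n$, and $A\sqsubseteq\neg N\sqcap{\leq}1\,U.\top$. Let it also say that each $T$-neighbor of $a_F$ has label $\lambda_F$ or $\mathbf P(E)$. This pair of labels is closed under intersection, so the statement is Horn, as in Lemma 5.

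Adding to $I_n$ elements $a_F$ with $T$-neighbors $c_F$ and $e$ shows that $\mathcal K_n\cup\mathcal H$ is satisfiable. So $\mathcal H_i\cup\mathcal H$ has a model $J$ for some alternative $\mathcal H_i$. We identify $a_F$ with the element it denotes in $J$.

Suppose that $\mathcal H_i$ has $m$ existential clauses, with $2^m<\mathsf{tow}(n)$. For each $a_F$, fix a witness for every existential clause that applies to it, and record the set of clauses whose witness is neutral. Some $F\neq F'$ give the same set.

For $t\geq0$, let $r_t$ be the element of $J^*$ with entry $a_F$ at the multiples of $t+2$ and entry $a_{F'}$ elsewhere. These elements are distinct and have the same type, in the sense of Lemma 7. Call a sequence *split* if some but not all of its entries are neutral. No $r_t$ is split.

We modify $J^*$ into $J'$ as follows. For all $t$ and all split $y$ simultaneously, move the role edges between $r_t$ and $y$ so that they connect $r_{t+1}$ and $y$. In $J'$, the element $r_0$ has no split neighbors.

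We check that $J'\models\mathcal H_i$. No new types or links arise. Assertions are unaffected, since individuals denote constant sequences. The neighbors of a split element have merely been renamed. It remains to check (H3) and (H4) at the elements $r_t$.

- If an (H3) clause applies to $r_t$, it applies to both $a_F$ and $a_{F'}$. Their fixed witnesses are both neutral or both not neutral. They form an unsplit witness for $r_t$, which is retained.
- If an (H4) clause applies to $r_t$, then $a_F$ and $a_{F'}$ each have at most one counted neighbor. So in $J^*$, either no $r_t$ has a counted neighbor, or each has one unsplit counted neighbor, or each has one split counted neighbor. In all three cases, each $r_t$ has at most one in $J'$.

No $U$- or $Z_j$-edge has moved, because each $r_t$ is its own only $U$-neighbor. Hence all labels are unchanged. Each $T$-neighbor of $r_0$ in $J'$ is unsplit, so its label is $\mathbf P(E)$ or $\lambda_F\cap\lambda_{F'}$. The same then holds for the $T$-neighbors of $\bar r_0$ in $(J')^*$.

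By Lemma 10, $\bar r_0$ is in $A$ but not in $\exists T.E$. This contradicts Lemma 6. Therefore $2^m\geq\mathsf{tow}(n)$, that is, $m\geq\mathsf{tow}(n-1)$. ∎

The usual clausification of $\mathcal K_n$ has polynomially many clauses. Removing its unnecessary or-branching thus increases the number of existential clauses nonelementarily.

## 7. Discussion

We explain why direct products do not give the right criterion, and why we proved Lemma 7 independently of the hypertableau calculus.

### 7.1 Direct Products

Closure under direct products is the customary test for Horn behavior, but it is neither necessary nor sufficient for having a replacement.

The axiom ${\geq}3\,S.\top\sqsubseteq{\geq}5\,S.\top$ is not preserved under products, since $2\cdot2=4$. In a periodic power, however, each element has zero, one, or infinitely many $S$-neighbors. So the empty knowledge base is a replacement.

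Conversely, let $D=\forall S.(B_0\sqcup B_1)\sqcap\exists S.\neg B_0\sqcap\exists S.\neg B_1$ and $D'=\nabla S.(\top,B_0\sqcap B_1)$. The axiom $A\sqsubseteq\exists R.D\sqcap\exists R.D'$ is preserved under products, because pairing an instance of $D$ with an instance of $D'$ gives an instance of $D$. But $D$ is empty in every periodic power, so this axiom has no replacement.

### 7.2 Nominals in the Hypertableau Calculus

One might try to derive Lemma 7 from the completeness and termination lemmas of Motik et al. (2009, Lemmas 6 and 7). As stated there, both fail on Horn inputs with nominals. The following examples use the terminology and rules of their Definition 7 and Table 5. Both include the axioms $O\sqsubseteq\{o\}$ and $\top\sqsubseteq{\leq}1\,T.\top$.

*Completeness.* Take the assertions $A(a)$, $A(b)$, and $T(o,b)$, and the axioms

$$A\sqsubseteq\exists R.C,\qquad C\sqsubseteq\exists S.\top,\qquad\exists S^-.\top\sqsubseteq\exists T^-.O,\qquad\mathsf{Dis}(R,S^-).$$

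Every $S$-edge must end in $b$. So an $R$-neighbor of $b$ in $C$ violates disjointness, and the knowledge base is unsatisfiable.

The calculus can create $a.1$, $a.1.1$, and $a.1.1.1$, merge $a.1.1.1$ into $o$, merge $a.1.1$ into $b$, and then create $b.1$. Both $a$ and $b$ have blocking label $\{A\}$, both $a.1$ and $b.1$ have blocking label $\{C\}$, and the edge labels agree. If $a.1\prec b.1$, then $b.1$ is blocked, and the derivation ends without a clash.

*Termination.* Take the assertion $C(o)$ and the axioms

$$B\sqsubseteq\exists R.C\sqcap\exists T^-.O\sqcap\exists S.\mathsf{Self},\qquad C\sqsubseteq\exists R.D,\qquad D\sqsubseteq\exists S.B,\qquad\top\sqsubseteq{\leq}1\,S^-.\top.$$

The calculus creates $o.1$ in $D$ and $o.1.1$ in $B$, and it derives $T(o,o.1.1)$. The *NI*-rule turns $o.1.1$ into an unnamed root individual $u$, into which $o.1$ can be merged. Only $o$ and $u$ remain, with $B(u)$, $T(o,u)$, and $S(u,u)$.

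The calculus now creates $u.1$ in $C$, $u.1.1$ in $D$, and $u.1.1.1$ in $B$. The last becomes a $T$-neighbor of $o$ and is merged into $u$. The *NI*-rule then turns $u.1.1$ into the fresh root individual $u'=u.\langle S^-,\top,1\rangle$, and $u\approx u'$ is derived. Neither individual is named, so $u$ may be merged into $u'$, which prunes $u.1$. The earlier situation recurs with $u'$ in place of $u$, so the derivation can continue forever.

These examples concern the published definition; we make no claim about the HermiT implementation. Theorems 1–3 use neither lemma.

## 8. Conclusion

We have characterized the $\mathcal{SHOIQ}^+$ knowledge bases that can be replaced, in all Horn contexts, by finitely many Horn alternatives, and we have shown how to minimize their number. For normalized knowledge bases, the same criterion separates bounded from exponential or-branching. Removing or-branching can cost nonelementarily many existential clauses.

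Our algorithm establishes what preprocessing can achieve, and it is not meant to be implemented as it stands. The translation in Lemma 3, however, has linear size. It lets a reasoner treat any inclusion between pointwise concepts deterministically.

Two questions remain open. We have proved the exponential lower bound of Theorem 2 only for normalized knowledge bases, and we do not know whether a comparable bound on derivations holds for all knowledge bases without a replacement. We also do not know whether an analogue of Theorem 3 holds without number restrictions.
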